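# A Density Law for Nonconvex Sparse Regularizers with Applications to Background/Foreground Extraction from Blurred Videos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Pong and Chen proposed a nuclear-norm-free model with nonconvex regularizers for separating a blurred video into background and foreground. We ask what fraction of a solid moving object the minimizers of this model detect. We show that concavity perforates the object. For large textured objects and noise-free data, the detected fraction is essentially the fraction of frequencies at which the squared modulus of the blur's transfer function exceeds the regularization parameter $\mu$. For a Gaussian blur of width $\sigma$, this gives the sharp law $\log(1/\mu)/(4\pi\sigma^2)$ for the bridge and logistic regularizers, and the same law within a factor of two for the fraction regularizer. On the same videos, the F-measure of the $\ell_1$ model tends to one. We also prove upper bounds for all local minimizers with arbitrary data. Finally, for flat objects and a uniform blur over a tile of $b$ pixels, we show that the detected pixels form a tiling, so that the F-measure tends to $2/(b+1)$ however small $\mu$ is.

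## 1. Introduction

We study the minimizers of the model

$$
\min_{L\in\Omega,\ S}\ \mathcal F(L,S):=\mu\sum_{x,j}\phi(|S_{xj}|)+\frac12\|D-H(L+S)\|^2, \tag{1.1}
$$

in which

- $D\in\mathbb R^{m\times n}$ is a video with $n$ frames of $m$ pixels, and $H$ blurs each frame;
- $\Omega=\{L:\|L\|_\infty\le1,\ L_{:1}=\dots=L_{:n}\}$ is the set of static backgrounds;
- $S$ is the foreground and $\mu>0$.

Unless stated otherwise, $\phi$ is one of the following functions on $[0,\infty)$:

1. the bridge regularizer $\phi(t)=t^p$, $0<p<1$;
2. the logistic regularizer $\phi(t)=\log(1+\alpha t)$, $\alpha>0$;
3. the fraction regularizer $\phi(t)=\alpha t/(1+\alpha t)$, $\alpha>0$.

Yang, Pong and Chen [14] introduced (1.1) as a nonconvex version of the $\ell_1$ model of [9]. They solved it by the alternating direction method of multipliers (ADMM) and scored the support of $S$ by its F-measure. Their tables contain a reversal that they do not discuss. Without blur, the best nonconvex regularizer beats $\ell_1$ on three of the four test videos. With blur, $\ell_1$ beats all five nonconvex choices on all four videos, with both solvers tested. The convergence theory of nonconvex ADMM has since been sharpened [6, 12], but a reversal common to two solvers points to the model. This raises our question: *how much of a solid object does a minimizer of (1.1) detect?*

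The closest earlier results belong to the lower bound theory of Nikolova [11] and Chen, Xu and Ye [3]. For the bridge regularizer, second-order conditions show that the nonzero entries of a local minimizer stay away from zero and that the active columns are linearly independent [3]. Chen, Ge, Wang and Ye [2] derived upper bounds on the support size that grow like a power of $1/\mu$. Linear independence says nothing when $H$ is invertible, as it is for a Gaussian blur, and we will see that the true growth is logarithmic.

Recovery theorems for concave regularizers [10, 16] require well-conditioned columns on the true support, which fails for a solid object under a wide blur. Spike deconvolution [4] treats point sources. The negative result of [17] constructs designs with a bad local minimizer, whereas our results concern all minimizers for standard blurs.

Our main results are the following.

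1. For every blur and all data, we bound the number of entries of moderate size that a local minimizer can place in an object (Theorem 3.1). For the bridge regularizer and a Gaussian blur, this limits the recall of every local minimizer (Theorem 3.2).
2. For global minimizers and textured objects we prove matching upper and lower bounds (Theorem 4.4). For a Gaussian blur, the bridge or logistic regularizer, and $e^{-\pi^2\sigma^2}\le\mu\le1/\sigma$, they give (Theorem 4.5)
$$
\text{recall}=\frac{\log(1/\mu)}{4\pi\sigma^2}\left(1+O\Big(\sqrt{\tfrac{\log\sigma}{\log(1/\mu)}}\Big)\right).
$$
False positives are negligible, so this also determines the F-measure. For the $\ell_1$ model the F-measure tends to $1$ (Proposition 4.6).
3. For flat objects and uniform blurs we identify the global minimizers with translational tilings (Theorem 5.1).

Several ideas are borrowed. Bounding a density by an eigenvalue count goes back to Landau [8], and such counts have been proposed as a guideline for the number of components in deconvolution [15]. Our lower bound is a dimension count in the spirit of [13]. We also use vertex rounding as in [1].

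Section 2 fixes the notation. Sections 3 and 4 treat local and global minimizers, and Section 5 treats uniform blurs. Section 6 returns to the experiments of [14], and Section 7 concludes.

## 2. Notation and preliminaries

The pixels $x$ form the torus $G=\mathbb Z_{m_1}\times\mathbb Z_{m_2}$, with $m=m_1m_2$. A *position* is a pair $(x,j)$ of a pixel and a frame. We write $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. Products of two videos are entrywise.

A point spread function is a function $h\ge0$ on $\mathbb Z^2$ with $\sum_z h(z)=1$. It defines the periodic blur $(HX)_{xj}=\sum_z h(z)X_{x-z,j}$. The map $K=H^*H=HH^*$ is the convolution with symbol $k(\omega)=|\sum_z h(z)e^{-\mathrm i\omega\cdot z}|^2\in[0,1]$. We write $k>0$ if $k$ has no zeros. Put

$$
\rho(t):=\frac1{4\pi^2}\,\mathrm{area}\{\omega\in[-\pi,\pi]^2:k(\omega)\ge t\}.
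$$

For a set $\mathcal T$ of positions, $K_{\mathcal T}$ is the corresponding principal submatrix of $K$, and $\mathcal N_{\mathcal T}(t)$ is the number of its eigenvalues that are at least $t$.

Each $\phi$ above is increasing and strictly concave with $\phi(0)=0$, hence subadditive. Moreover,

$$
\kappa(M):=-\mu\phi''(M)
$$

is positive and decreasing, and $\kappa(M)\ge c_\phi\,\mu M^{-3}$ for $M\ge1$, with $c_\phi>0$. Global minimizers of (1.1) exist by coercivity if $k>0$ or $\phi$ is unbounded.

A *scene* is a pair $(L_0,S_0)$ with $L_0\in\Omega$ and $\|S_0\|_\infty\le1$. Let $\mathcal R$ be the support of $S_0$ and $N=|\mathcal R|$. Let $\nu(x)$ be the number of frames $j$ with $(x,j)\in\mathcal R$. The perimeter $P$ counts the pairs of adjacent pixels in a common frame of which exactly one lies in $\mathcal R$. We write $\mathrm{dist}_{xj}$ for the graph distance from $(x,j)$ to $\mathcal R$ within frame $j$, which is $\infty$ in a frame that misses $\mathcal R$.

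Given a threshold $\epsilon\ge0$, a position is *detected* if $|S_{xj}|>\epsilon$. Let TP and FP be the numbers of detected positions inside and outside $\mathcal R$. The recall and the F-measure are

$$
\mathrm{rec}=\frac{\mathrm{TP}}N,\qquad \mathrm F=\frac{2\,\mathrm{TP}}{\mathrm{TP}+\mathrm{FP}+N}\le\frac{2\,\mathrm{rec}}{1+\mathrm{rec}}.
$$

We consider sequences of scenes with $h,\phi,\mu,\epsilon$ fixed. The symbol $o(\cdot)$ refers to such a sequence, and "with high probability" means with probability tending to one along it. Each result says which of the following conditions it uses.

**Assumption 2.1.**

- **(a1)** The objects are large: $m_1,m_2\to\infty$ and $P/N\to0$.
- **(a2)** The data are exact: $D=H(L_0+S_0)$.
- **(a3)** The video is long and the foreground is sparse: $m/N\to0$ and $\max_x\nu(x)/n\to0$.
- **(a4)** The objects are textured: $\mathcal R$ is deterministic, and the entries of $S_0$ on $\mathcal R$ are independent, with densities bounded by a constant $\gamma$.

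**Remark 2.1 (On Assumption 2.1).** Conditions (a1) and (a3) hold as $w\to\infty$ for a square of side $w$ that visits each location in a frame of side $w^2$ once. Condition (a4) allows any fixed picture plus small independent perturbations, for instance of the size of one gray level.

We need a form of Szegő's theorem [7], and we include its standard proof.

**Lemma 2.1.** *Let $g$ be a continuous, even, real function on the frequency torus, and let $C_g$ be the framewise convolution with symbol $g$. Under (a1), the eigenvalue distribution of $(C_g)_{\mathcal R}$ converges weakly to the law of $g(\omega)$, with $\omega$ uniform on $[-\pi,\pi]^2$.*

**Proof.** Suppose first that $g$ is a trigonometric polynomial, and fix $l\in\mathbb N$. For large $m_1,m_2$, the diagonal entries of $((C_g)_{\mathcal R})^l$ equal the mean of $g^l$, except at positions within a fixed distance of the complement of $\mathcal R$. There are $O(P)$ exceptions, each bounded by $\|g\|_\infty^l$. Hence all moments converge. For general $g$, approximate uniformly: replacing $g$ by $\tilde g$ moves each ordered eigenvalue by at most $\|g-\tilde g\|_\infty$. $\square$

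In particular, for each $t>0$,

$$
\mathcal N_{\mathcal R}(t)\le(\rho(t)+o(1))N,\qquad \mathcal N_{\mathcal R}(t/2)\ge(\rho(t)-o(1))N. \tag{2.1}
$$

The *Gaussian blur of width $\sigma$* has $h(z)\propto e^{-|z|^2/(2\sigma^2)}$. Let $A(y)$ be the fraction of $[-\pi,\pi]^2$ on which $|\omega|^2\le y$. Then $A(y)=y/(4\pi)$ for $0\le y\le\pi^2$, and $A$ is nondecreasing and $1/(4\pi)$-Lipschitz on $\mathbb R$.

**Lemma 2.2.** *For the Gaussian blur, $k>0$ and*

$$
0\le\rho(e^{-y})-A(y/\sigma^2)\le\frac1{4\sigma^2}\qquad(y\in\mathbb R). \tag{2.2}
$$

**Proof.** Put $w_l=e^{-2\pi^2\sigma^2l^2}$ for $l\in\mathbb Z$. By Poisson summation, the one-dimensional transfer function is

$$
e^{-\sigma^2\omega^2/2}\cdot\frac{\sum_lw_l\cosh(2\pi\sigma^2l\omega)}{\sum_lw_l}.
$$

The quotient is at least $1$ and increases with $|\omega|$. At $|\omega|=\pi$ its numerator is $2\sum_{l\ge0}e^{-2\pi^2\sigma^2l(l+1)}\le2\sum_lw_l$. Thus $e^{-\sigma^2|\omega|^2}\le k(\omega)\le16e^{-\sigma^2|\omega|^2}$ on the square. Now use the Lipschitz bound for $A$ and $\log16\le\pi$. $\square$

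## 3. Local minimizers

In this section the data may be noisy. We begin by combining the second-order condition, used in [3, 11], with an eigenvalue count.

**Theorem 3.1 (Perforation).** *Let $D$ be arbitrary, $L\in\Omega$, $M>0$, and*

$$
\mathcal T=\{i\in\mathcal R:0<|S_i|\le M\}.
$$

*The Hessian of $\mathcal F$ in the variables $(S_i)_{i\in\mathcal T}$ has at least $|\mathcal T|-\mathcal N_{\mathcal R}(\kappa(M))$ negative eigenvalues. Hence every local minimizer satisfies $|\mathcal T|\le\mathcal N_{\mathcal R}(\kappa(M))$, and under (a1),*

$$
|\mathcal T|\le\big(\rho(\kappa(M))+o(1)\big)N. \tag{3.1}
$$

**Proof.** The Hessian is $K_{\mathcal T}+\mu\,\mathrm{Diag}(\phi''(|S_i|))\preceq K_{\mathcal T}-\kappa(M)I$. By Cauchy interlacing, $K_{\mathcal T}$ has at most $\mathcal N_{\mathcal R}(\kappa(M))$ eigenvalues that are at least $\kappa(M)$. This gives the count. At a local minimizer the Hessian is positive semidefinite, and (3.1) follows from (2.1). $\square$

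For example, suppose that $|S_0|\ge c$ on $\mathcal R$ and take $M=1+c$. Then every local minimizer is wrong by at least $c$ on a fraction $1-\rho(\kappa(1+c))-o(1)$ of the objects. To bound the recall we must also count the large entries.

**Theorem 3.2 (Recall of local minimizers).** *Consider the bridge regularizer and a Gaussian blur with $\sigma\ge2$. Put $\ell=\log\max\{1/\mu,\sigma\}$. If (a1) holds and $\|D\|_\infty\le1$, then every local minimizer satisfies*

$$
\mathrm{rec}\le\frac{\ell}{2\pi p\,\sigma^2}+\frac{C_p\log\sigma}{\sigma^2}+o(1),
$$

*where $C_p$ depends only on $p$.*

**Proof.** We work in the frames that meet $\mathcal R$. For $R>0$ put $\chi=e^{-\mathrm{dist}/R}$, $W=\chi S$ and $Y=D-HL$. Differentiating $\mathcal F(L,S+\theta\chi^2S)$ at $\theta=0$ gives

$$
\mu p\sum\chi^2|S|^p=\big\langle\chi^{-1}H(\chi W),\ \chi Y-\chi H(\chi^{-1}W)\big\rangle .
$$

Both $\chi^{-1}H(\chi W)$ and $\chi H(\chi^{-1}W)$ lie within $\sum_zh(z)(e^{|z|_1/R}-1)\|W\|$ of $HW$. Since $k>0$, we can fix $R$, depending only on $\sigma$, so that this bound is at most $0.1\|HW\|$. As $\|Y\|_\infty\le2$, we obtain

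$$
\mu p\sum_{\mathcal R}|S|^p\le1.1\|HW\|\|\chi Y\|-0.79\|HW\|^2\le\tfrac12\|\chi Y\|^2\le2\|\chi\|^2=2N+O(P).
$$

For the last equality, assign each position outside $\mathcal R$ to a nearest boundary position of $\mathcal R$. Together with (3.1), this yields

$$
\mathrm{rec}\le\rho(\kappa(M))+\frac{2}{p\mu M^p}+o(1).
$$

Take $M^p=\sigma^2e^\ell$. Then $\mu M^p\ge\sigma^2$ and $\log(1/\kappa(M))\le2\ell/p+O_p(\log\sigma)$. Apply (2.2). $\square$

**Remark 3.1 (Relation to the ADMM).** The algorithm of [14] uses an auxiliary variable $Z$ for $L+S$ and a multiplier $\Lambda$. Let its dual step-size lie in $(0,\frac{1+\sqrt5}2)$ and its penalty parameter exceed the threshold of [14]. Start it from $L^0\in\Omega$, $Z^0=L^0+S^0$ and $\Lambda^0=H^*(D-HZ^0)$. It is shown in [14, Section 4] that a certain potential does not increase along the iterates. For (1.1), this potential is continuous on its domain and equals $\mathcal F$ when $Z=L+S$.

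The limit of a convergent run therefore has objective value at most $\mathcal F(L^0,S^0)$. So any point that attracts all such runs started near it is a local minimizer, and the bounds above apply to it.

## 4. Global minimizers

Throughout this section $(L,S)$ is a global minimizer, $U=L-L_0$ and $V=U+S-S_0$. Under (a2), comparison with $(L_0,S_0)$ gives

$$
\mu\sum\phi(|S|)+\tfrac12\|HV\|^2\le\mu\phi(1)N. \tag{4.1}
$$

We first bound the recall from above by constructing a sparser competitor.

**Proposition 4.1 (Upper bound).** *Assume (a1) and (a2). For all $M>0$ and $M_1\ge1$,*

$$
\mathrm{rec}\le\rho(\kappa(M))+\frac{\phi(M_1)}{\phi(M)}\left[\rho\Big(\frac{\mu\phi(M_1)}{M_1^2}\Big)+\frac2{M_1}\right]+o(1). \tag{4.2}
$$

**Proof.** Put $t=\mu\phi(M_1)/M_1^2$, and let $e_i$ be the sign of $(S_0)_i$. Consider the polytope of all $X$ supported on $\mathcal R$ such that

- $0\le e_iX_i\le M_1$ for $i\in\mathcal R$, and $\sum_ie_iX_i=\|S_0\|_1$;
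- $X-S_0$ is orthogonal to the eigenvectors of $K_{\mathcal R}$ with eigenvalue at least $t$.

It contains $S_0$, so it has a vertex $X$. There are $\mathcal N_{\mathcal R}(t)+1$ equality constraints, so at most that many entries of $X$ lie strictly between their bounds. At most $N/M_1$ entries have modulus $M_1$. Also,

$$
\tfrac12\|H(X-S_0)\|^2\le\tfrac t2\|X-S_0\|^2\le\tfrac t2M_1\|X-S_0\|_1\le tM_1N.
$$

Therefore

$$
\mathcal F(L,S)\le\mathcal F(L_0,X)\le\mu\phi(M_1)\big(\mathcal N_{\mathcal R}(t)+1+2N/M_1\big).
$$

At most $\mathcal F(L,S)/(\mu\phi(M))$ entries of $S$ exceed $M$ in modulus. The other nonzero entries in $\mathcal R$ are counted by (3.1). Now use (2.1). $\square$

For the lower bound, we show that a random texture cannot be fitted with too few detected entries.

**Proposition 4.2 (Lower bound).** *Assume (a1), (a2), (a4) and $\epsilon\le\sqrt\mu$. Suppose that $k>0$ or that $h$ has finite support. Put $C_0=2\pi e^2\gamma^2(1+2\sqrt{\phi(1)})^2$. Let $\delta>0$ and $t\in(0,1]$ be such that $r:=\rho(t)>0$ and*

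$$
\delta\log\frac{\delta^2t}{C_0\mu}>2r\log\frac er. \tag{4.3}
$$

*Then, with high probability, every global minimizer has $\mathrm{rec}>r-2\delta-m/N$.*

**Proof.** *Step 1.* We construct a deterministic space $\mathcal W$ of videos supported on $\mathcal R$, with $\dim\mathcal W\ge rN-o(N)$, such that

$$
|\langle W,X\rangle|\le\sqrt{2/t}\,\|W\|\,\|HX\|\qquad(W\in\mathcal W,\ X\in\mathbb R^{m\times n}). \tag{4.4}
$$

If $k>0$, let $\mathcal W$ be spanned by the eigenvectors of $(K^{-1})_{\mathcal R}$ with eigenvalue below $2/t$. Lemma 2.1 with $g=1/k$ gives the dimension. The inequality $\langle W,X\rangle^2\le\langle W,K^{-1}W\rangle\langle X,KX\rangle$ gives (4.4).

If $h$ has finite support, let $\mathcal R^\circ$ consist of those $(x,j)\in\mathcal R$ with $(x-z,j)\in\mathcal R$ whenever $h(z)>0$. It omits $O(P)$ positions of $\mathcal R$. By (2.1) and interlacing, the eigenvectors of $K_{\mathcal R^\circ}$ with eigenvalue at least $t/2$ span a space of dimension at least $rN-o(N)$. Let $\mathcal W$ be its image under $H^*$. For $Y$ in that span, $\|H^*Y\|^2\ge\frac t2\|Y\|^2$ and $\langle H^*Y,X\rangle=\langle Y,HX\rangle$. Both claims follow.

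*Step 2.* Put $q=\lfloor(r-2\delta)N\rfloor-m$ and $d=\lceil\delta N\rceil$. It suffices to show that $\mathrm{TP}>q$, so we may assume $q\ge0$. For each $\mathcal T\subseteq\mathcal R$ with $|\mathcal T|=q$, the space

$$
\Big\{W\in\mathcal W:\ W=0\text{ on }\mathcal T,\ \ \sum_jW_{xj}=0\text{ for all }x\Big\}
$$

has dimension at least $2\delta N-o(N)$. For large $N$, fix a $d$-dimensional subspace $\mathcal W_{\mathcal T}$ of it, independently of $S_0$. Let $Q_{\mathcal T}$ be a $d\times N$ matrix whose rows form an orthonormal basis of $\mathcal W_{\mathcal T}$.

Suppose that all detected positions in $\mathcal R$ of some global minimizer lie in $\mathcal T$. For $W\in\mathcal W_{\mathcal T}$ we have $\langle W,U\rangle=0$, because the columns of $U$ are equal. We also have $|\langle W,S\rangle|\le\epsilon\sqrt N\|W\|$. Since $S_0=U+S-V$, (4.1) and (4.4) imply

$$
\|Q_{\mathcal T}S_0\|\le\eta\sqrt N,\qquad\eta:=\big(1+2\sqrt{\phi(1)}\big)\sqrt{\mu/t}. \tag{4.5}
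$$

*Step 3.* By the Cauchy–Binet formula, the squares of the $d\times d$ minors of $Q_{\mathcal T}$ sum to $1$. So one minor has modulus at least $\binom Nd^{-1/2}$. Conditioning on the entries of $S_0$ outside its columns shows that $Q_{\mathcal T}S_0$ has density at most $\gamma^d\binom Nd^{1/2}$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Hence (4.5) has probability at most

$$
\gamma^d\Big(\frac{eN}d\Big)^{d/2}\Big(\frac{2\pi e\eta^2N}d\Big)^{d/2}\le\Big(\frac{C_0\mu}{\delta^2t}\Big)^{\delta N/2},
$$

where the last base is below $1$ by (4.3). There are $\binom Nq\le(e/r)^{rN}$ sets $\mathcal T$. By (4.3), the union bound tends to zero. $\square$

The condition $\epsilon\le\sqrt\mu$ holds in [14], where $\epsilon=10^{-3}$ and $\mu\ge10^{-5}$. Next we show that the recall determines the F-measure.

**Lemma 4.3 (False positives).** *Assume (a1)–(a3), $k>0$ and $\epsilon>0$. Then $\|V\|^2=O(N)$, $\sum_{\mathcal R}U^2=o(N)$ and $\mathrm{FP}=o(N)$. Consequently,*

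$$
\mathrm F=\frac{2\,\mathrm{rec}}{1+\mathrm{rec}}+o(1). \tag{4.6}
$$

*The same holds for $\phi(t)=t$.*

**Proof.** The bound on $V$ follows from (4.1) and $k>0$. Outside $\mathcal R$ we have $U=V-S$ and $|U|\le2$. Treating $|S|\le1$ and $|S|>1$ separately gives $U^2\le2V^2+4\phi(|S|)/\phi(1)$ there. Hence $\sum_x(n-\nu(x))U_{x1}^2=O(N)$. By (a3),

$$
\sum_{\mathcal R}U^2=\sum_x\nu(x)U_{x1}^2=o(N).
$$

Fix $R>0$ and put $\chi=\max\{0,1-\mathrm{dist}/R\}$. The support of $\chi$ exceeds $\mathcal R$ by $O_R(P)=o(N)$ positions, so $\|\chi U\|^2=o(N)$. Moreover,

$$
\|H(\chi V)-\chi HV\|\le\eta_R\|V\|,\qquad\eta_R:=\sum_zh(z)\min\{1,|z|_1/R\}.
$$

Since $\chi S-S_0=\chi V-\chi U$, it follows that

$$
\tfrac12\|H(\chi S-S_0)\|^2\le\tfrac12\|HV\|^2+C\eta_RN+o(N),
$$

with $C$ independent of $R$. Replacing $S$ by $\chi S$ increases no penalty term, and it saves at least $\mu\phi(\epsilon)$ at each detected position where $\chi=0$. The inequality $\mathcal F(L,S)\le\mathcal F(L_0,\chi S)$ therefore gives $\mu\phi(\epsilon)\,\mathrm{FP}\le C\eta_RN+o(N)$. Finally, $\eta_R\to0$ as $R\to\infty$. $\square$

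We can now state the density law. Its constant depends neither on the blur nor on $\mu$.

**Theorem 4.4 (Density law).** *For each $\delta\in(0,1)$ there is $C=C(\delta,\phi,\gamma)$ with the following property. Let Assumption 2.1 hold, let $\epsilon\le\sqrt\mu$, and suppose that $k>0$ or that $h$ has finite support. For the bridge and logistic regularizers, with high probability every global minimizer satisfies*

$$
\rho(C\mu)-\delta\ \le\ \mathrm{rec}\ \le\ \rho(\mu/C)+\delta .
$$

*For the fraction regularizer the same holds with upper bound $2\rho(\mu/C)+\delta$.*

**Proof.** For the bridge and logistic regularizers, use (4.2) with $M_1=1$ and $M$ so large that $3\phi(1)/\phi(M)\le\delta/2$. For the fraction regularizer, use $M=M_1=4/\delta$.

For the lower bound, enlarge $C$ until $\frac\delta3\log\frac{\delta^2C}{9C_0}>2$. We may assume $\rho(C\mu)>0$, so that $C\mu\le1$. Since $r\log(e/r)\le1$ on $(0,1]$, Proposition 4.2 applies with $t=C\mu$ and with $\delta/3$ in place of $\delta$. By (a3), eventually $m/N\le\delta/3$. $\square$

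For wide Gaussian blurs the recall may be small, so we need a finer error term.

**Theorem 4.5 (Gaussian blur).** *Consider a Gaussian blur with $\sigma\ge2$. Let Assumption 2.1 hold and $0<\epsilon\le\sqrt\mu$. Put $\ell=\log\max\{1/\mu,\sigma\}$ and $a=A(\ell/\sigma^2)$, so that $a=\ell/(4\pi\sigma^2)$ when $\ell\le\pi^2\sigma^2$. For the bridge and logistic regularizers, with high probability every global minimizer satisfies*

$$
|\mathrm{rec}-a|+\Big|\mathrm F-\frac{2a}{1+a}\Big|\le C\,\frac{\sqrt{\ell\log\sigma}}{\sigma^2},
$$

*where $C$ depends only on $\phi$ and $\gamma$. For the fraction regularizer, $\mathrm{rec}$ lies within the same error of the interval $[a,2a]$.*

**Proof.** Put $\Delta=\sqrt{\ell\log\sigma}$ and $\delta=\Delta/\sigma^2$. Note that $\log2\le\log\sigma\le\Delta\le\ell$. In this proof the $O$-constants depend only on $\phi$ and $\gamma$. By (4.6) it suffices to treat the recall.

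*Upper bound.* In (4.2) take $M_1=\sigma^2$ and $M=e^{2\Delta}\ge M_1$. Both $\kappa(M)$ and $\mu\phi(M_1)/M_1^2$ are at least $e^{-\ell-O(\Delta)}$. By (2.2), the first term of (4.2) and the bracket are each at most $a+O(\delta)$. Since $\phi(M_1)\le\phi(M)$, this proves the upper bound for the fraction regularizer.

For the other two regularizers,

$$
\phi(M_1)/\phi(M)=O(\log\sigma/\Delta).
$$

In the logistic case this follows from $\log(1+\alpha M)\ge\min\{1,\alpha\}\log M$. In the bridge case the ratio is $\sigma^{-2p(s-1)}\le4^{-p(s-1)}=O(1/s)$, where $s=\Delta/\log\sigma\ge1$. The bracket is $O(\ell/\sigma^2)$, so the second term of (4.2) is $O(\delta)$.

*Lower bound.* Let $C_1\ge1$ be a constant to be chosen. If $\ell\le C_1\Delta$, then $a\le C_1\delta$ and there is nothing to prove. Otherwise $\mu=e^{-\ell}$ and $t:=\mu e^{C_1\Delta}<1$. By (2.2), $r=\rho(t)$ satisfies $a-C_1\delta\le r\le\ell/\sigma^2$. If $r\le2\delta$, there is again nothing to prove. If $r>2\delta$, then

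$$
r\log\frac er=O\Big(\frac{\ell\log\sigma}{\sigma^2}\Big)=O(\delta\Delta),\qquad
\delta\log\frac{\delta^2t}{C_0\mu}\ge(C_1-O(1))\,\delta\Delta,
$$

with constants independent of $C_1$. Thus (4.3) holds for a large enough $C_1=C_1(\phi,\gamma)$. Proposition 4.2 gives $\mathrm{rec}\ge a-(C_1+2)\delta-o(1)$. $\square$

The convex model suffers no such loss on the same videos.

**Proposition 4.6 (The $\ell_1$ model).** *Let $\phi(t)=t$, $k>0$ and $\epsilon>0$. Assume (a1)–(a3) and $S_0\ge c$ on $\mathcal R$, for a constant $c>\mu+\epsilon$. Then $\mathrm F\to1$ for the minimizers of (1.1).*

**Proof.** Let $Y$ be the indicator of $\mathcal R$. The map $K$ is an average of shifts. A fixed shift changes $Y$ at $O(P)$ positions, and any shift changes it at no more than $2N$. Hence $\|Y-KY\|^2=o(N)$. By Lemma 4.3,

$$
\|S\|_1\ge\langle Y,S_0+V-U\rangle=\|S_0\|_1+\langle HY,HV\rangle+o(N).
$$

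Completing the square and using $\|HY\|^2\le N$, we get

$$
\mathcal F(L,S)\ge\mu\|S_0\|_1-\tfrac12\mu^2N+\tfrac12\|H(V+\mu Y)\|^2-o(N).
$$

On the other hand, $\mathcal F(L_0,S_0-\mu Y)\le\mu\|S_0\|_1-\frac12\mu^2N$. Since $k>0$, it follows that $\|V+\mu Y\|^2=o(N)$. Lemma 4.3 then gives $\sum_{\mathcal R}(S-S_0+\mu)^2=o(N)$. As $S_0-\mu\ge c-\mu>\epsilon$ on $\mathcal R$, the recall tends to $1$. Apply (4.6). $\square$

## 5. Flat objects and uniform blurs

Without texture, the global minimizers can be much sparser. Let $B\subset\mathbb Z^2$ contain $0$ and have $b\ge2$ elements, and let $h=\mathbf 1_B/b$. We call $x-B$ the *window* at $x$. We assume that $B$ tiles each frame, that is, some $\Gamma\subseteq G$ meets every window exactly once. Examples are box blurs and horizontal motion blurs whose side lengths divide those of the frame.

The blur maps $b\mathbf 1_\Gamma$ to the constant $1$; for a one-dimensional box this ambiguity is noted in [5]. We show that (1.1) selects such a pattern in place of the true object. The use of subadditivity to force one nonzero entry per group also appears in the hardness reductions of [2].

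**Theorem 5.1 (Tilings).** *Fix $n$ and $c\in(0,1]$. There is $\mu_0=\mu_0(b,n,c,\phi)>0$ such that the following holds for all $\mu\in(0,\mu_0)$ and $\epsilon\in(0,c/2)$. Assume (a1), (a2), $S_0=c\mathbf 1_{\mathcal R}$, $\|L_0\|_\infty\le1-c$ and $\max_x\nu(x)<n/2$. For every global minimizer and all but $O(P)$ pixels $x$, the window at $x$ contains exactly one detected position in each frame that covers $x$, and none in the other frames. Consequently,*

$$
\mathrm{rec}\to\frac1b,\qquad\mathrm F\to\frac2{b+1}.
$$

**Proof.** *Step 1: a problem for one pixel.* Put $\psi(y)=\phi(b|y|)/b$. For $J\subset\{1,\dots,n\}$ with $|J|<n/2$, consider the coercive function

$$
g_J(u,y)=\sum_{j=1}^n\Big[\mu\psi(y_j)+\tfrac12\big(c\mathbf 1_J(j)-u-y_j\big)^2\Big]\quad\text{on }[-2,2]\times\mathbb R^n .
$$

We have $\min g_J\le\mu|J|\psi(c)$. So as $\mu\to0$ the minimizers stay bounded, and each cluster point satisfies $y_j=c\mathbf 1_J(j)-u$ and

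$$
(n-|J|)\psi(u)+|J|\psi(c-u)\le|J|\psi(c)\le|J|\psi(u)+|J|\psi(c-u).
$$

This forces $u=0$. Hence, for $\mu$ below some $\mu_0$, every minimizer has $|u|<c$, $y_j>c/2$ for $j\in J$, and $|y_j|<c/2$ for $j\notin J$.

In fact $y_j=0$ for $j\notin J$. Suppose not, and give all coordinates outside $J$ this nonzero value $y_j$. The result is again a minimizer, since these coordinates solve the same scalar problem. Stationarity in $u$ and $y$ gives $(n-|J|)|\psi'(y_j)|=\sum_{i\in J}\psi'(y_i)$. This is impossible, because $\psi'$ is positive and decreasing on $(0,\infty)$ and $n-|J|>|J|$.

*Step 2: decomposition.* For feasible $(L,S)$ put

$$
u_x=(H(L-L_0))_{x1}\in[-2,2],\qquad y_{xj}=(HS)_{xj},\qquad\pi_{xj}=\frac1b\sum_{z\in B}\phi(|S_{x-z,j}|).
$$

Then $\mathcal F=\sum_x\mathcal F_x$, where

$$
\mathcal F_x=\sum_j\Big[\mu\pi_{xj}+\tfrac12\big((HS_0)_{xj}-u_x-y_{xj}\big)^2\Big]\ge0.
$$

Subadditivity gives $\pi_{xj}\ge\psi(y_{xj})$. If the window contains two detected positions in frame $j$, then

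$$
\pi_{xj}-\psi(y_{xj})\ge\big(2\phi(\epsilon)-\phi(2\epsilon)\big)/b>0, \tag{5.1}
$$

because $\phi(s)+\phi(s')-\phi(s+s')$ is nondecreasing in $s$ and $s'$.

Let $J(x)$ be the set of frames covering $x$. Call $x$ *regular* if $J(\cdot)$ is constant on its window. All but $O(P)$ pixels are regular. At a regular pixel,

$$
\mathcal F_x=g_{J(x)}(u_x,y_x)+\mu\sum_j\big(\pi_{xj}-\psi(y_{xj})\big)\ge\min g_{J(x)}. \tag{5.2}
$$

For each $J$ fix a minimizer $(u^J,y^J)$ of $g_J$. Define a feasible competitor by adding $u^{J(x)}$ to row $x$ of $L_0$ and taking the foreground $b\,y_j^{J(x)}\mathbf 1_\Gamma(x)$. It attains equality in (5.2) at every regular pixel, and has $\mathcal F_x=O(1)$ elsewhere. Thus every global minimizer satisfies

$$
\sum_{x\text{ regular}}\big(\mathcal F_x-\min g_{J(x)}\big)=O(P). \tag{5.3}
$$

*Step 3: counting.* By Step 1, coercivity and (5.2), there is $\theta>0$, independent of the scene, such that $\mathcal F_x-\min g_{J(x)}<\theta$ at a regular pixel implies the following:

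- $y_{xj}>\epsilon$ for $j\in J(x)$, so the window contains a detected position in these frames;
- the first inequality of (5.1) fails for every $j$, so it contains at most one;
- $\pi_{xj}<\phi(\epsilon)/b$ for $j\notin J(x)$, so it contains none in these frames.

By (5.3), this applies to all but $O(P)$ pixels. Each position lies in $b$ windows, so $b(\mathrm{TP}+\mathrm{FP})=N+O(P)$. Since $0\in B$, a false positive can occur only at an exceptional pixel. Hence $\mathrm{FP}=O(P)$, and the limits follow. $\square$

**Remark 5.1 (Texture is needed).** For a uniform blur, $\rho(t)\to1$ as $t\to0$. For textured objects, small $\mu$ and $\epsilon\le\sqrt\mu$, Proposition 4.2 therefore gives a recall of at least nearly $1-m/N$. Flat objects of the same shape have recall tending to $1/b$. Thus (a4) cannot be dropped from that proposition.

## 6. Comparison with reported numerical results

The experiments of [14] use a Gaussian blur with $\sigma=1$. Table 1 evaluates the bound (3.1) at $M=1$, the largest true amplitude, using the approximation $\rho(t)\approx\log(1/t)/(4\pi)$. The last column gives the range of F-measures that [14] reports for the ADMM on the blurred videos with the stated $\mu$. For $\ell_1$ the reported range is $0.64$–$0.77$.

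**Table 1.** The density bound at the parameters of [14].

| regularizer | $\mu$ | $\kappa(1)$ | $\rho$ | $2\rho/(1+\rho)$ | reported F |
|---|---|---|---|---|---|
| bridge, $p=0.5$ | 0.01 | 0.0025 | 0.48 | 0.65 | 0.64–0.69 |
| fraction, $\alpha=1$ | 0.05 | 0.0125 | 0.35 | 0.52 | 0.52–0.57 |
| fraction, $\alpha=2$ | 0.01 | 0.0030 | 0.46 | 0.63 | 0.45–0.58 |
| logistic, $\alpha=1$ | 0.05 | 0.0125 | 0.35 | 0.52 | 0.55–0.61 |
| logistic, $\alpha=2$ | 0.01 | 0.0044 | 0.43 | 0.60 | 0.44–0.59 |

The table is an illustration and does not test the theorems. The real objects are small, the runs were stopped at moderate tolerances, and their entries need not be bounded by $1$. It does show that the obstruction is substantial at these parameters, and that the resulting ceiling is of the same size as the reported scores.

## 7. Concluding remarks

Under blur, a strictly concave separable regularizer limits the density of the extracted foreground inside a solid object. For large textured objects and exact data, we determined this density for the bridge and logistic regularizers and showed that the $\ell_1$ model has no such limit. For flat objects under uniform blurs, the minimizers are tilings.

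Three points remain open. For the fraction regularizer our bounds differ by a factor of two, because a bounded penalty controls very large entries only weakly. The results for global minimizers assume exact data, and with noise we have only the upper bounds of Section 3. Finally, we have not shown that the ADMM avoids saddle points from a prescribed start. By Theorem 3.1, a limit whose moderate entries exceed the density bound by a fixed margin must have a number of negative curvature directions proportional to $N$.
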